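\documentclass{article}

\title{Sharp concentration of Bregman divergence in both arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[letterpaper, margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hp}{\hat{p}_n}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}
\maketitle

\begin{abstract}
Calibrating a Bregman ambiguity set requires a bound on the fluctuations of the divergence between a discrete distribution $p$ and its empirical version $\hp$. In this paper, we determine the largest possible fluctuations of $D_\phi(\hp,p)$ and $D_\phi(p,\hp)$ about their means, up to universal constants, as functions of $p$, the sample size, the confidence level and the modulus of continuity of $\nabla\phi$. The bounds hold for every continuously differentiable convex $\phi$ and do not involve the size $d$ of the alphabet. The two orders of the arguments have different rates. For a Lipschitz gradient and uniform $p$, the rates are $n^{-1}d^{-1/2}+n^{-3/2}$ and $n^{-1}d^{-1/2}+n^{-5/4}$, where the argument of Guo, Hong and Yang gives $n^{-1/2}$ for both.
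\end{abstract}

\section{Introduction}

A data-driven robust decision guards against every distribution that lies close to the observed one. Bregman divergences \cite{Bregman} are a convenient measure of closeness, because the convex function $\phi$ can be adapted to the problem and the ball $\{q: D_\phi(q,\hp)\le\delta\}$ is always convex. To calibrate such a set, one needs the finite-sample behavior of the divergence between the true distribution $p$ on $d$ points and the empirical distribution $\hp$ of $n$ iid observations.

Guo, Hong and Yang \cite[Theorems 3.1 and 3.2]{GHY} studied the two random variables
\[
Z=D_\phi(\hp,p),\qquad Y=D_\phi(p,\hp),
\]
for convex $\phi:[0,1]^d\to\RR$. They assume that $\nabla\phi$ is bounded by $M$ and, for $Y$, that it is $L$-Lipschitz. Their bounded difference argument shows that each of the inequalities
\begin{equation}\label{eq:old}
Z-\EE Z\le 2M\sqrt{t/n},\qquad Y-\EE Y\le 2(M+L)\sqrt{t/n}
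\end{equation}
holds with probability at least $1-e^{-t}$.\footnote{The tail bounds printed in \cite{GHY} have an exponent of order $n^2\epsilon^2/d$, which is not valid in general. For $p=(1/2,1/2)$ and $\phi(x)=|x|^2$, the variable $Z=Y$ has mean $1/(2n)$ and equals $1/2$ with probability $2^{1-n}$. We therefore compare with \eqref{eq:old}, which is what their estimates prove.} For a Lipschitz gradient, both means are at most $L/(2n)$, so \eqref{eq:old} does not reach the scale on which $Z$ and $Y$ live. The variable $Y$ is the harder one, since it is not a convex function of the data. It is also the one that leads to convex ambiguity sets.

We consider two questions:
\begin{itemize}
\item How large can the fluctuations of $Z$ and $Y$ be, for a given $p$ and a given regularity of $\phi$?
\item Does the answer depend on the order of the arguments?
\end{itemize}

Our contributions are the following:
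\begin{itemize}
\item We bound both tails of $Z$ and of $Y$ for an arbitrary modulus of continuity of $\nabla\phi$ (Theorems \ref{thm:Z} and \ref{thm:Y}). Bounded, H\"older and Lipschitz gradients are special cases.
\item We prove that both bounds are optimal up to universal constants, separately for each distribution, sample size, confidence level and modulus (Theorem \ref{thm:lower}). The only restriction is that $t$ and $n(1-\sum_ip_i^2)$ exceed a universal constant.
\item We find that the order matters. For a Lipschitz gradient, uniform $p$ and fixed $t$, the worst-case fluctuations of $Y$ are of larger order than those of $Z$ exactly when $d/\sqrt n\to\infty$.
\end{itemize}

\subsection{Related Work}

\paragraph{Concentration of KL Divergence.}
For the negative entropy, tail bounds for $Z$ were obtained in \cite{Mardia,Agrawal20}. Concentration about the mean was conjectured in \cite{Mardia}, proved up to logarithms in \cite{BhattPensia}, and proved in full in \cite{Agrawal22}. The divergence attached to an exponential family is treated in \cite{Chowdhury}. These results rely on the divergence being a log-likelihood ratio and do not apply to a general $\phi$. Conversely, the entropy has an unbounded gradient, so it lies outside both the hypotheses of \cite{GHY} and ours.

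\paragraph{Convex Concentration.}
Since $Z$ is convex in $\hp$, one can improve the first bound in \eqref{eq:old} with Talagrand's inequalities \cite{Talagrand,Bousquet,Samson}. Their variance terms involve an expected supremum, such as $\EE|\hp-p|$ or the expected largest count, which is absent from the optimal rate. For vectors with independent coordinates, such as Poissonized counts, dimension-free inequalities are given in \cite{HoudreRB,GRST}. Theorem \ref{thm:Z} is close in spirit to this literature, and our proof uses the coupling of Marton \cite{Marton}, as presented in \cite[Chapter 8]{BLM}. The main new results here are the bound for $Y$ and the lower bounds. To bound $Y$, we use Marton's two conditional estimates on the same coupling and combine them with the monotonicity of $\nabla\phi$.

\paragraph{Nonconvex Functions and Convex Interpolation.}
A nonconvex Lipschitz function on the discrete cube can have variance of order $\sqrt n$; see the discussion in \cite{HuangTikhomirov}. The reason is that $|x|^2\ge\sum_i|x_i|$ on the integer lattice, and we use the same observation in the lower bound for $Y$. To turn it into a convex $\phi$, we use the extension formula of Azagra, Le Gruyer and Mudarra \cite{ALM}. The corresponding interpolation theorem for Lipschitz gradients is in \cite{THG}.

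\section{Background}

We write $|x|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\|\xi\|=(\EE|\xi|^2)^{1/2}$ for a random scalar or vector $\xi$. The standard deviation is denoted by $\sd$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Bregman Divergence}

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put $\Omega(s)=\int_0^s\omega$. The class $\Phi_\omega$ consists of the continuously differentiable convex functions $\phi:[0,1]^d\to\RR$ such that
\[
|\nabla\phi(x)-\nabla\phi(y)|\le\omega(|x-y|)\quad\text{for all }x,y.
\]
The \emph{Bregman divergence} of $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.
\end{definition}

Every continuously differentiable convex function on the cube belongs to some $\Phi_\omega$. Concavity gives, for $a>0$ and $s\ge0$,
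\begin{equation}\label{eq:concave}
\omega(a)\min\{1,s/a\}\le\omega(s)\le\omega(a)\max\{1,s/a\},\qquad \tfrac12s\,\omega(s)\le\Omega(s)\le s\,\omega(s).
\end{equation}
Consequently, if $\|\xi\|\le a$, then
\begin{equation}\label{eq:moments}
\|\omega(|\xi|)\|\le2\omega(a),\qquad \EE\,\Omega(|\xi|)\le2a\,\omega(a).
\end{equation}

For $\phi\in\Phi_\omega$ we have $0\le D_\phi(x,y)\le\Omega(|x-y|)$, as well as the three-point identity
\begin{equation}\label{eq:three}
D_\phi(z,x)=D_\phi(z,y)+D_\phi(y,x)-\langle\nabla\phi(x)-\nabla\phi(y),z-y\rangle .
\end{equation}
The symmetrized divergence is
\[
W(x,y)=D_\phi(x,y)+D_\phi(y,x)=\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle .
\]
The first inequality in the next lemma is a version of the classical co-coercivity of the gradient that remains valid on the boundary of the cube.

\begin{lemma}\label{lem:bregman}
Let $\phi\in\Phi_\omega$ and $x,y,p\in[0,1]^d$. For all $v\in[-1,1]^d$ and $0<\epsilon\le1$,
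\begin{align}
\langle\nabla\phi(x)-\nabla\phi(y),v\rangle&\le\tfrac12W(x,y)+8\,\Omega(|v|),\label{eq:coco}\\
D_\phi(p,x)-D_\phi(p,y)&\le\epsilon^{-1}\big[W(x,y)+\Omega(\epsilon|x-p|)\big].\label{eq:radial}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:three} is nonnegative. Hence, for every $z$ in the cube,
\begin{equation}\label{eq:star}
\langle\nabla\phi(x)-\nabla\phi(y),z-y\rangle\le D_\phi(y,x)+\Omega(|z-y|).
\end{equation}
Put $w=v/2$, and suppose first that $|x_i-y_i|\le1/2$ for all $i$. Then $(1-y_i)+x_i$ and $y_i+(1-x_i)$ are both at least $1/2\ge|w_i|$. We can therefore write $w=w'+w''$, with $w_i'$ and $w_i''$ between $0$ and $w_i$, so that $y+w'$ and $x-w''$ lie in the cube. Apply \eqref{eq:star} with $z=y+w'$, and again with $x,y$ exchanged and $z=x-w''$. Adding the two gives
\[
\langle\nabla\phi(x)-\nabla\phi(y),w\rangle\le W(x,y)+2\Omega(|w|).
\]
For general $x,y$, apply this to the four quarters of the segment between them. The four values of $W$ add up to $W(x,y)/4$. Since $\Omega(|v|/2)\le\Omega(|v|)/2$, we obtain \eqref{eq:coco}.

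Next, \eqref{eq:three} gives $D_\phi(p,x)-D_\phi(p,y)\le\langle\nabla\phi(y)-\nabla\phi(x),p-x\rangle$. Now \eqref{eq:radial} follows from \eqref{eq:star} with $x,y$ exchanged and $z=x+\epsilon(p-x)$.
\end{proof}

\subsection{Convex Interpolation}

The following construction is from \cite{ALM}. We include a proof in the form that we need.

\begin{lemma}\label{lem:interp}
Let $\A\subset\RR^d$ be finite and nonempty, and let $(\ell_x)_{x\in\A}$ be affine functions such that
\[
\ell_y(z)\le\ell_x(z)+\Omega(|z-x|)\qquad\text{for all }x,y\in\A,\ z\in\RR^d .
\]
Then there is a differentiable convex $f:\RR^d\to\RR$ whose gradient has modulus $6\omega$ and whose tangent at each $x\in\A$ is $\ell_x$.
\end{lemma}

\begin{proof}
The function $\Psi(x)=\Omega(|x|)$ has gradient $\omega(|x|)x/|x|$. For $|x|\ge|y|>0$ and $s=|x-y|$, we get from \eqref{eq:concave} that
\[
|\nabla\Psi(x)-\nabla\Psi(y)|\le\omega(s)+\omega(|y|)\min\{2,s/|y|\}\le3\omega(s).
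\]
Integrating, and using the concavity of $\omega$,
\begin{equation}\label{eq:second}
\Psi(z+h)+\Psi(z-h)-2\Psi(z)\le3|h|\,\omega(|h|).
\end{equation}
The function $\Theta(z)=\min_{x\in\A}[\ell_x(z)+\Psi(z-x)]$ also satisfies \eqref{eq:second}, as one sees by choosing the $x$ that is optimal at $z$. So does its convex envelope $f$: if $z$ is a convex combination of points $z_j$, then $z\pm h$ is the same combination of the points $z_j\pm h$. By hypothesis $\ell_x\le f\le\Theta$ for every $x\in\A$. Thus $f$ is finite and touches $\ell_x$ at $x$.

A convex function satisfying \eqref{eq:second} is differentiable and has $D_f(z+h,z)\le3|h|\omega(|h|)$. By \eqref{eq:three}, whenever $|z-y|=|x-y|=s$,
\[
\langle\nabla f(x)-\nabla f(y),z-y\rangle\le D_f(z,y)+D_f(y,x)\le6s\,\omega(s).
\]
Maximizing over $z$ proves the claim.
\end{proof}

\section{Main Results}

Let $X_1,\dots,X_n$ be iid on $\{1,\dots,d\}$ with distribution $p$, not a point mass, and let $\hp=\frac1n\sum_ke_{X_k}$. The distribution enters our bounds only through
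\[
\rho=\|\hp-p\|=\sqrt{\frac{1-|p|^2}{n}},\qquad \lambda=n\max_ip_i(1-p_i).
\]
For $t\ge1$, put
\begin{equation}\label{eq:scales}
\gamma=\min\Big\{1,\ \frac{t}{n\log(1+\sqrt{t/\lambda})}\Big\},\qquad u=\frac{\sqrt{\min\{t,n\}}}{n},\qquad r=\rho+\gamma+u .
\end{equation}
Here $\gamma\le(\sqrt{\lambda t}+t)/n$ is the scale of a deviation of probability $e^{-t}$ in the largest coordinate of $\hp$, and $r$ is the corresponding scale for $|\hp-p|$. Given a modulus $\omega$, let $\beta$ be the unique solution of
\begin{equation}\label{eq:beta}
\beta\,\omega(\beta)=u\,\omega(r).
\end{equation}
It satisfies $u\le\beta\le r$. We will show that the optimal rates are
\[
(\gamma+u)\,\omega(r)\quad\text{for }Z,\qquad\qquad r\,\omega(\gamma+\beta)\quad\text{for }Y .
\]

The $i$-th row of the covariance matrix of $e_{X_1}$ has absolute sum $2p_i(1-p_i)$. Therefore
\begin{equation}\label{eq:cov}
n\Var\langle v,e_{X_1}\rangle\le2\lambda|v|^2\qquad\text{for all }v\in\RR^d .
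\end{equation}

\subsection{Concentration of Bregman Divergence}

We first describe how the empirical distribution moves when the sample is conditioned on an event. The displacement is a drift of size $\gamma$ plus a noise term. The noise may be much larger than $u$, but its conditional mean given either endpoint is of size at most $2u$.

\begin{lemma}\label{lem:coupling}
Let $t\ge1$, and let $E\subset\{1,\dots,d\}^n$ satisfy $\PP(X\in E)\ge e^{-t}$, where $X=(X_1,\dots,X_n)$. One can couple $X$ with a sample $X'$ that has the law of $X$ given $X\in E$, in such a way that their empirical distributions satisfy $\hp'-\hp=V+N$, where $V\in[-1,1]^d$ and
\begin{equation}\label{eq:coupling}
\|V\|\le8\gamma,\qquad\|\EE[N\mid X]\|\le2u,\qquad\|\EE[N\mid X']\|\le2u .
\end{equation}
Moreover,
\begin{equation}\label{eq:radius}
\|\hp'-p\|\le\rho+8\gamma+2u\le8r .
\end{equation}
\end{lemma}

\begin{proof}
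We use Marton's sequential coupling. Let $\F_k=\sigma(X_j,X_j':j\le k)$, and let $q_k$ be the conditional law of $X_k'$ given $X_1',\dots,X_{k-1}'$. Given $\F_{k-1}$, draw $(X_k,X_k')$ with marginals $p$ and $q_k$, so that $X_k=X_k'=i$ with probability $\min\{p_i,q_{k,i}\}$. Then $X$ and $X'$ have the required laws. With $\xi_k=e_{X_k'}-e_{X_k}$, define
\[
V=\frac1n\sum_k(q_k-p),\qquad N=\frac1n\sum_k\big(\xi_k-\EE[\xi_k\mid\F_{k-1}]\big).
\]

\emph{The entropy.} Put $J_k=\KL(q_k\,|\,p)$ and $J=\sum_kJ_k$. Let $\pi_k(x)=\PP(X\in E\mid X_1=x_1,\dots,X_k=x_k)$ and $\Lambda_k=-\log\pi_k(X')\ge0$. The ratio of $q_k$ to $p$ at $X_k'$ is $\pi_k(X')/\pi_{k-1}(X')$, and $\Lambda_n=0$. Hence
\[
\EE\Big[\sum_{j\ge k}J_j\Bigm|\F_{k-1}\Big]=\Lambda_{k-1},\qquad \EE J=\Lambda_0\le t .
\]
Let $\Lambda^*=\max_k\Lambda_k$. Stopping the martingale $\pi_k(X)$ when it first falls below $e^{-s}$ shows that $\PP(\Lambda^*>s)\le e^{-s}/\PP(X\in E)\le e^{t-s}$. Thus $\|\Lambda^*\|^2\le t^2+2t+2\le5t^2$. As in the classical energy inequality for increasing processes,
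\[
\EE J^2\le2\,\EE\sum_kJ_k\sum_{j\ge k}J_j=2\,\EE\sum_kJ_k\Lambda_{k-1}\le2\|J\|\,\|\Lambda^*\| .
\]
Therefore $\|J\|\le2\sqrt5\,t$.

\emph{The drift.} For a unit vector $v$, the centered variable $\langle v,e_{X_1}-p\rangle/\sqrt2$ is bounded by $1$ and, by \eqref{eq:cov}, has variance at most $\lambda/n$. Bennett's bound on its moment generating function and the variational formula for relative entropy give
\[
\frac{\theta}{\sqrt2}\langle v,q_k-p\rangle\le J_k+\frac\lambda n(e^\theta-1-\theta),\qquad\theta>0 .
\]
Take $\theta=\log(1+\sqrt{t/\lambda})$, for which $\lambda(e^\theta-1-\theta)\le t/2$. Summing over $k$ and maximizing over $v$ yields $|V|\le\sqrt2\,(J+t/2)/(n\theta)$. Hence $\|V\|\le8t/(n\theta)$. Since also $|V|\le\sqrt2$, we have $\|V\|\le8\gamma$.

\emph{The noise.} Let $(\G_k)$ be the filtration generated by $X$, or the one generated by $X'$. In either case, the conditional law of the next observation given $\F_k$ is $\G_k$-measurable. So $\G_n$ and $\F_k$ are conditionally independent given $\G_k$. With $\eta_k=\EE[\xi_k\mid\G_k]$, it follows that
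\[
n\,\EE[N\mid\G_n]=\sum_k\big(\eta_k-\EE[\eta_k\mid\G_{k-1}]\big).
\]
The summands are martingale differences, so
\[
n^2\|\EE[N\mid\G_n]\|^2\le\sum_k\EE|\eta_k|^2\le2\sum_k\EE\big[\PP(X_k\ne X_k'\mid\G_k)^2\big].
\]
By Jensen's inequality, the $k$-th expectation can only increase if we condition on $\F_{k-1}$ as well. It then becomes
\[
\EE\sum_i\frac{(p_i-q_{k,i})_+^2}{p_i}\qquad\text{or}\qquad\EE\sum_i\frac{(q_{k,i}-p_i)_+^2}{q_{k,i}},
\]
with $0/0=0$. Both are at most $1$. Both are also at most $2\EE J_k$, because $x\log x-x+1\ge(x-1)^2/(2\max\{1,x\})$. Thus $n^2\|\EE[N\mid\G_n]\|^2\le2\min\{2t,n\}$, which completes the proof of \eqref{eq:coupling}.

Finally,
\[
\|\hp'-p\|^2=\EE\big\langle\hp'-p,\ \hp-p+V+\EE[N\mid X']\big\rangle\le\|\hp'-p\|\,(\rho+8\gamma+2u),
\]
which proves \eqref{eq:radius}.
\end{proof}

We pass from the coupling to tail bounds in the usual way. Suppose that a function $F$ satisfies
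\begin{equation}\label{eq:shift}
|\EE F(\hp')-\EE F(\hp)|\le a
\end{equation}
for every $E$ as in Lemma \ref{lem:coupling}. Then each of the events $\{F(\hp)>\EE F(\hp)+a\}$ and $\{F(\hp)<\EE F(\hp)-a\}$ has probability at most $e^{-t}$, since otherwise it could serve as $E$.

\begin{theorem}\label{thm:Z}
Let $\phi\in\Phi_\omega$ and $Z=D_\phi(\hp,p)$. For all $n$, $d$, $p$ and $t\ge1$,
\[
\PP\big\{|Z-\EE Z|>C(\gamma+u)\,\omega(r)\big\}\le2e^{-t}.
\]
\end{theorem}

\begin{proof}
Put $\psi(x)=\nabla\phi(x)-\nabla\phi(p)$. By \eqref{eq:moments} and \eqref{eq:radius},
\begin{equation}\label{eq:psi}
\|\psi(\hp)\|\le2\omega(r),\qquad\|\psi(\hp')\|\le16\,\omega(r).
\end{equation}
The function $D_\phi(\cdot,p)$ is convex with gradient $\psi$, so
\[
\langle\psi(\hp),V+N\rangle\le D_\phi(\hp',p)-D_\phi(\hp,p)\le\langle\psi(\hp'),V+N\rangle .
\]
Take expectations, conditioning $N$ on $X$ on the left and on $X'$ on the right. By \eqref{eq:coupling} and \eqref{eq:psi}, we obtain \eqref{eq:shift} with $a=16(8\gamma+2u)\,\omega(r)$.
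\end{proof}

This argument fails for $Y$, because $D_\phi(p,\cdot)$ need not be convex. We show instead that the two coupled empirical distributions are close in the symmetrized divergence $W$.

\begin{theorem}\label{thm:Y}
Let $\phi\in\Phi_\omega$ and $Y=D_\phi(p,\hp)$. For all $n$, $d$, $p$ and $t\ge1$,
\[
\PP\big\{|Y-\EE Y|>C\,r\,\omega(\gamma+\beta)\big\}\le2e^{-t}.
\]
\end{theorem}

\begin{proof}
Write $W=W(\hp',\hp)$ and keep the notation $\psi$. Then
\[
W=\langle\psi(\hp')-\psi(\hp),V\rangle+\langle\psi(\hp'),N\rangle-\langle\psi(\hp),N\rangle .
\]
By \eqref{eq:coco}, the first term is at most $W/2+8\Omega(|V|)$. In the second term we condition on $X'$, and in the third on $X$. Using \eqref{eq:coupling} and \eqref{eq:psi},
\[
\tfrac12\EE W\le8\,\EE\,\Omega(|V|)+36\,u\,\omega(r).
\]
Put $s=\gamma+\beta$. By \eqref{eq:moments} and \eqref{eq:beta},
\[
\EE W\le C\big(\gamma\,\omega(\gamma)+\beta\,\omega(\beta)\big)\le Cs\,\omega(s).
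\]
Now let $\epsilon=s/(2r)\le1$. Both $\epsilon\|\hp-p\|$ and $\epsilon\|\hp'-p\|$ are at most $4s$. Apply \eqref{eq:radial} with $(x,y)=(\hp',\hp)$ and with $(x,y)=(\hp,\hp')$, and use \eqref{eq:moments} again. This gives
\[
|\EE D_\phi(p,\hp')-\EE D_\phi(p,\hp)|\le\frac{2r}{s}\big(\EE W+8s\,\omega(4s)\big)\le C\,r\,\omega(s),
\]
which is \eqref{eq:shift}.
\end{proof}

\textit{Remark}: Replacing $t$ by $kt$, with $k\ge1$, multiplies $\gamma$, $u$ and $r$ by at most $k$, and $\beta$ by at most $k^2$. The threshold in Theorem \ref{thm:Y} is therefore multiplied by at most $k^3$. Integrating the tail bound over $k$ shows that, for every $t\ge1$,
\begin{equation}\label{eq:sdY}
\sd(Y)\le C\,r\,\omega(\gamma+\beta).
\end{equation}

\subsection{Optimality of the Rates}

For a random variable $\xi$, let $\dev_t(\xi)$ be the smallest $a$ such that $\PP\{\xi-\EE\xi>a\}\le e^{-t}$.

\begin{theorem}\label{thm:lower}
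There are universal constants $c,C,C_0>0$ with the following property. For every modulus $\omega$ and all $n,d,p,t$ with $t\ge C_0$ and $n(1-|p|^2)\ge C_0$,
\begin{align*}
c\,(\gamma+u)\,\omega(r)&\le\sup_{\phi\in\Phi_\omega}\dev_t\big(D_\phi(\hp,p)\big)\le C\,(\gamma+u)\,\omega(r),\\
c\,r\,\omega(\gamma+\beta)&\le\sup_{\phi\in\Phi_\omega}\dev_t\big(D_\phi(p,\hp)\big)\le C\,r\,\omega(\gamma+\beta).
\end{align*}
The same holds if the suprema are restricted to strictly convex $\phi$.
\end{theorem}

\begin{proof}
The upper bounds follow from the proofs of Theorems \ref{thm:Z} and \ref{thm:Y}, which bound each tail by $e^{-t}$. For strict convexity, replace $\phi$ by $\phi/2+\epsilon|x|^2$, which lies in $\Phi_\omega$ for small $\epsilon$, and let $\epsilon\to0$. We prove the lower bounds in five steps.

\medskip
\emph{Step 1: Reductions.} Rescale by putting
\[
S=n(\hp-p),\quad R=n\rho,\quad\Gamma=n\gamma,\quad U=nu,\quad B=n\beta,\quad A=\Gamma+U,\quad\bar R=R+A .
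\]
For the rest of the proof we write $\omega(s)$ for $\omega(s/n)$, and $\Omega$ for its integral. Then $B\omega(B)=U\omega(\bar R)$ and $B\le\bar R$. If $f$ is convex on $\RR^d$ and $\nabla f$ has modulus $K\omega$, then $\phi(x)=f(n(x-p))/(Kn)$ belongs to the original class, and
\[
Z=\frac{D_f(S,0)}{Kn},\qquad Y=\frac{D_f(0,S)}{Kn}.
\]
We thus need functions $f$, with $K$ universal, for which $\dev_t(D_f(S,0))$ is at least of order $A\omega(\bar R)$, or $\dev_t(D_f(0,S))$ is at least of order $\bar R\omega(\Gamma+B)$.

If the theorem failed, there would be a sequence of instances $(n,d,p,t,\omega)$ with $t\to\infty$ and $R\to\infty$ along which one of the suprema is negligible compared with its claimed rate. It suffices to find, for any sequence with $t,R\to\infty$, a subsequence along which both lower bounds hold with some positive constant. Asymptotic notation below refers to this sequence, and inequalities are asserted for all sufficiently late terms.

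Since $n\ge R^2$, we have $U\to\infty$. Also $\Gamma\ge\min\{n,\sqrt{\lambda t}\}\ge U\sqrt\lambda$. Hence
\begin{equation}\label{eq:noise}
\sqrt{1+\lambda}=o(A).
\end{equation}
Let $p_1$ be the largest atom, so that $\lambda=np_1(1-p_1)$. If $p_1>1/2$, then $\lambda\ge R^2/4$. Therefore
\begin{equation}\label{eq:spread}
\lambda=o(R^2)\quad\Longrightarrow\quad p_1\le2\lambda/n\to0\ \text{ and }\ R^2\sim n .
\end{equation}

\medskip
\emph{Step 2: Two changes of measure.} Write $\PP_q$ for the law of an iid sample from $q$, with $S$ still centered at $p$. The data processing inequality gives $n\KL(q\,|\,p)\ge\PP_q(E)\log(1/\PP_p(E))-\log2$. So, for large $t$,
\begin{equation}\label{eq:change}
n\KL(q\,|\,p)\le t/4\ \text{ and }\ \PP_q(E)\ge1/2\quad\Longrightarrow\quad\PP_p(E)>e^{-t}.
\end{equation}
Put $\mu=n(q-p)$, and define $R_q,\lambda_q$ from $q$ as $R,\lambda$ are defined from $p$. For every orthogonal projection $\Pi$,
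\begin{equation}\label{eq:var}
\sd_q(|\Pi S|^2)\le3(R_q+|\mu|)\sqrt{1+\lambda_q}.
\end{equation}
Indeed, if $\zeta=\Pi(e_{X_1}-q)$ has covariance matrix $\Sigma$, then by \eqref{eq:cov}
\[
\Var_q|\Pi(S-\mu)|^2=n\Var_q|\zeta|^2+2n(n-1)\tr\Sigma^2\le2R_q^2+4\lambda_qR_q^2,
\]
and the cross term $2\langle\Pi\mu,S-\mu\rangle$ has variance at most $8\lambda_q|\mu|^2$. With $m_q^2=\EE_q|\Pi S|^2$, we also have
\begin{equation}\label{eq:root}
\EE_q(|\Pi S|-m_q)^2\le\Var_q(|\Pi S|^2)/m_q^2 .
\end{equation}

Given a set $I$ of mass $\pi=p(I)$ and a number $g>0$, let $q$ give mass $\pi+g/n$ to $I$ and be proportional to $p$ on $I$ and on its complement. Put $T(x)=\sum_{i\in I}x_i$. Then $\EE_pT(S)=0$, $\EE_qT(S)=g$ and $\sum_i|\mu_i|=2g$. We use two choices.

\emph{The narrow tilt.} Take $I=\{1\}$ if $p_1\le1/2$, and $I=\{2,\dots,d\}$ otherwise. Take $g=\Gamma/8$. Then $\pi\le1/2$, $g/n\le1/8$ and $\lambda=n\pi(1-\pi)$. With $y=\sqrt{t/\lambda}$ we have $\Gamma/\lambda\le y^2/\log(1+y)\le y(1+y)$. Bounding the relative entropy by its symmetrization,
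\[
n\KL(q\,|\,p)\le g\log\Big(1+\frac{g}{n\pi(1-\pi-g/n)}\Big)\le g\log\Big(1+\frac{2g}\lambda\Big)\le2g\log(1+y)\le\frac t4 .
\]
Here $|\mu|\ge|\mu_1|=g$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, we also have $\lambda_q\le\lambda+2g$ and $R_q^2\ge R^2-2g$.

\emph{The wide tilt.} Suppose that $\lambda=o(R^2)$. By \eqref{eq:spread} we can choose $I$ with $\pi\to1/2$. Take $g=U\sqrt n/8\le n/8$. Bounding the relative entropy by the $\chi^2$-divergence,
\[
n\KL(q\,|\,p)\le\frac{g^2}{n\pi(1-\pi)}\le\frac t4 .
\]
Here $|\mu_i|\le3gp_i$, so $q_i\le2p_i$. Together with $|p|^2\le p_1\le2\lambda/n$, this gives
\begin{equation}\label{eq:wide}
|\mu|\le U\sqrt\lambda\le\Gamma,\qquad\max\{\lambda_q,\ n|q|^2,\ n|p|^2\}\le4\lambda .
\end{equation}

\medskip
\emph{Step 3: A homogeneous function that detects the tilt.} We construct a nonnegative, convex, positively homogeneous $H:\RR^d\to\RR$ that is smooth on $\{H>0\}$, with $|\nabla H|\le2$ and Hessian of norm at most $2/H$ there. For some $h\asymp A$ and one of the two tilts, it will satisfy
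\begin{equation}\label{eq:gauge}
\nu:=(\EE_pH(S)^2)^{1/2}\asymp R,\qquad\PP_p\{H(S)\le\nu+h\}\to1,\qquad\PP_q\{H(S)\ge\nu+2h\}\to1 .
\end{equation}
After passing to a subsequence, one of two cases holds throughout.

Suppose that $\Gamma\ge U$. Use the narrow tilt, so that $g\asymp A\to\infty$. Choose $v=\pm e_1$ with $T(S)=\langle v,S\rangle$, and let
\[
H(x)=|x|+\tfrac12\langle v,x\rangle,\qquad h=g/8 .
\]
Then $|\nu-R|\le\sqrt\lambda/2\le R/2$. By \eqref{eq:noise}, both $1+\lambda$ and $1+\lambda_q$ are $o(g^2)$. So $T(S)$ has standard deviation $o(g)$ under both laws. By \eqref{eq:var} and \eqref{eq:root} with $\Pi$ the identity, $H(S)=R+o(g)$ in $\PP_p$-probability, and $H(S)=m_q+g/2+o(g)$ in $\PP_q$-probability. Since $m_q^2=R_q^2+|\mu|^2\ge R^2-2g+g^2\ge R^2$, we obtain \eqref{eq:gauge}.

Suppose that $\Gamma<U$. Then $\lambda<1$, and we use the wide tilt. Let $\Pi$ be the projection on the coordinates in $I$, and let
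\[
H(x)=|\Pi x|,\qquad h=U/100 .
\]
By \eqref{eq:wide}, $n\pi-4\le\nu^2\le n\pi$ and $n\pi+g-4\le m_q^2\le2n$. Hence
\[
m_q-\nu\ge\frac{g-4}{(1+\sqrt2)\sqrt n}\ge\frac U{24}.
\]
By \eqref{eq:var} and \eqref{eq:root}, $\EE_p(H(S)-\nu)^2$ and $\EE_q(H(S)-m_q)^2$ are bounded. Since $U\to\infty$, we again obtain \eqref{eq:gauge}.

\medskip
\emph{Step 4: Functions built from $H$.} For $s>0$, let $\chi_s(y)=\int_0^y\min\{a_+,s\}\,da$. For $z\ge0$, let
\[
f_{z,s}(x)=\frac{\omega(s)}s\,\chi_s(H(x)-z).
\]
This function is convex and continuously differentiable, and it vanishes at $0$ together with its gradient. The gradient of $\chi_s(H-z)$ has norm at most $2s$. It is also $6$-Lipschitz, because $\chi_s''\le1$ and $\chi_s'(H-z)\le H$. By \eqref{eq:concave}, $\nabla f_{z,s}$ has modulus $6\omega$.

For $Z$, take $z=0$ and $s=\nu+2h\asymp\bar R$. Then $D_f(S,0)=f(S)$. We have $\EE_p\chi_s(H(S))\le\nu^2/2$, while $\chi_s(H(S))\ge s^2/2$ when $H(S)\ge s$. By \eqref{eq:change} and \eqref{eq:gauge},
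\[
\dev_t(D_f(S,0))\ge\frac{\omega(s)}s\cdot\frac{s^2-\nu^2}2\ge h\,\omega(s)\asymp A\,\omega(\bar R).
\]
This proves the lower bound for $Z$.

For $Y$, take $z=\nu+h\asymp\bar R$ and $s=h$. By Euler's identity $\langle\nabla H(x),x\rangle=H(x)$,
\[
D_f(0,x)=\frac{\omega(h)}h\big[\chi_h'(H(x)-z)H(x)-\chi_h(H(x)-z)\big].
\]
This is a nondecreasing function of $H(x)$. It is $0$ for $H(x)\le z$ and equals $\omega(h)(z+h/2)$ for $H(x)\ge z+h$. By \eqref{eq:gauge}, its mean under $\PP_p$ is negligible compared with the latter value. By \eqref{eq:change},
\[
\dev_t(D_f(0,S))\ge z\,\omega(h)/2\asymp\bar R\,\omega(A).
\]
This proves the lower bound for $Y$ if $B/A$ is bounded along a subsequence.

\medskip
\emph{Step 5: The case $A=o(B)$.} Now $\bar R\sim R$, and $\lambda=o(R^2)$ by \eqref{eq:noise}. Use the wide tilt. By \eqref{eq:var} and \eqref{eq:wide}, under both laws $|S|^2$ has mean $R^2+O(\Gamma^2+\lambda)$ and standard deviation $O(R\sqrt{1+\lambda})$. Both error terms are $o(RB)$. Hence there is $w=o(RB)$ such that $||S|^2-R^2|\le w$ with probability tending to one under both laws.

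Among the possible values $x$ of $S$ with $||x|^2-R^2|\le w$, let $\A_0$ consist of those with $T(x)\le g/4$, and $\A_1$ of those with $T(x)\ge3g/4$. All these points have norm at most $2R$. The variance of $T(S)$ is at most $n/4=o(g^2)$ under both laws, so
\[
\PP_p\{S\in\A_0\}\to1,\qquad\PP_q\{S\in\A_1\}\to1 .
\]
If $x\in\A_1$ and $y\in\A_0$, then $x-y$ has integer coordinates that sum to zero. Therefore
\begin{equation}\label{eq:gap}
|x-y|^2\ge\sum_i|x_i-y_i|\ge2\big(T(x)-T(y)\big)\ge g .
\end{equation}

This gap leaves room for a convex function with different radial derivatives on $\A_0$ and $\A_1$. Put
\[
\kappa=\frac{\omega(\bar R)}{\bar R},\qquad\eta=\frac{\omega(B)}{2R}\le\kappa,\qquad F_j(z)=\frac\kappa2|z|^2+\frac{j\eta}2\big(|z|^2-R^2\big)\quad(j=0,1).
\]
Since $\bar R\sim\sqrt n$ and $U\omega(\bar R)=B\omega(B)$,
\begin{equation}\label{eq:slack}
\kappa g\ge B\omega(B)/9,\qquad\eta w=o(\kappa g).
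\end{equation}
For $x\in\A_j$, let $\ell_x$ be the tangent of $F_j$ at $x$.

We check the hypothesis of Lemma \ref{lem:interp}. Let $x\in\A_j$, $y\in\A_k$ and $z\in\RR^d$, and put $\delta=|x-y|\le4R$ and $s=|z-x|$. By \eqref{eq:gap} and \eqref{eq:slack},
\[
\ell_x(x)-\ell_y(x)=F_j(x)-F_k(x)+\frac{\kappa+k\eta}2\delta^2\ge\frac\kappa2\delta^2-\frac{\eta w}2\,1_{\{j\ne k\}}\ge\frac\kappa4\delta^2 .
\]
The gradients of $\ell_x$ and $\ell_y$ differ by at most $2\kappa\delta+2R\eta\,1_{\{j\ne k\}}$. Hence
\[
\ell_y(z)-\ell_x(z)\le\Big(2\kappa\delta s-\frac\kappa8\delta^2\Big)+\Big(s\,\omega(B)1_{\{j\ne k\}}-\frac\kappa8\delta^2\Big).
\]
The first bracket is nonpositive if $s\le\delta/16$. Otherwise $\kappa\delta\le16\omega(\delta/16)\le16\omega(s)$, and the bracket is at most $32s\omega(s)$. The second bracket is nonpositive if $s\le B/72$, by \eqref{eq:gap} and \eqref{eq:slack}. Otherwise it is at most $72s\omega(s)$. The sum is therefore at most $208\,\Omega(s)$.

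Lemma \ref{lem:interp}, applied to the modulus $208\omega$, gives a convex $f$ with the tangents $\ell_x$ whose gradient has modulus $1248\omega$. Let $G(x)=D_f(0,x)-f(0)=\langle\nabla f(x),x\rangle-f(x)$. Then
\[
G(x)=\frac\kappa2|x|^2\ \text{ on }\A_0,\qquad G(x)=\frac{\kappa+\eta}2|x|^2+\frac\eta2R^2\ \text{ on }\A_1 .
\]
Since $\kappa B\le\omega(B)$, we have $\kappa w=o(R\omega(B))$. Thus
\[
\min_{\A_1}G-\max_{\A_0}G\ge\frac{\eta R^2}2-\kappa w\ge\frac{R\,\omega(B)}5 .
\]
It remains to locate the mean. By \eqref{eq:sdY}, $\sd_p(G(S))=O(R\omega(B))$. By the Cauchy--Schwarz inequality,
\[
\EE_pG(S)-\max_{\A_0}G\le\EE_pG(S)-\EE_p[G(S)\mid S\in\A_0]\le\sd_p(G(S))\,\frac{\PP_p\{S\notin\A_0\}^{1/2}}{\PP_p\{S\in\A_0\}}=o(R\omega(B)).
\]
Finally, $\PP_p\{S\in\A_1\}>e^{-t}$ by \eqref{eq:change}. Therefore
\[
\dev_t(D_f(0,S))\ge R\,\omega(B)/6\asymp\bar R\,\omega(\Gamma+B),
\]
which is the lower bound for $Y$.
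\end{proof}

Specializing to the hypotheses of \cite{GHY} gives the optimal form of \eqref{eq:old}.

\begin{corollary}\label{cor:table}
Put $M'=\min\{M,Lr\}$. For continuously differentiable convex $\phi$ on $[0,1]^d$ and $t\ge1$, the following are upper bounds up to universal constants. Under the conditions of Theorem \ref{thm:lower}, each is attained up to a universal constant within its class.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
\text{Assumption on }\nabla\phi&\dev_t(Z)&\dev_t(Y)\\\hline
\text{bounded by }M&M(\gamma+u)&Mr\\
L\text{-Lipschitz}&Lr(\gamma+u)&Lr(\gamma+\sqrt{ur})\\
\text{both}&M'(\gamma+u)&r\min\{M,\ L\gamma+\sqrt{LM'u}\}
\end{array}
\]
\end{corollary}

\begin{proof}
For the second row, take $\omega(s)=Ls$, for which $\beta=\sqrt{ur}$. For the third, take $\omega(s)=\min\{Ls,M\}$, for which $\omega(\beta)=\min\{M,\sqrt{LM'u}\}$. A function satisfying both assumptions lies in $\Phi_{2\omega}$. Conversely, a member of $\Phi_\omega$ satisfies both after its tangent at $p$ is subtracted, which does not change $D_\phi$. For the first row, $\nabla\phi$ has some modulus bounded by $2M$, which gives the upper bounds. The lower bounds follow from the third row as $L\to\infty$.
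\end{proof}

\section{Discussion}

\subsection{DRSO and Ambiguity Set}

The results give two constructions of ambiguity sets for distributionally robust stochastic optimization (DRSO).

\begin{itemize}
\item Let $m_n(q)$ be the mean of $D_\phi(q,\hp)$ when the sample is drawn from $q$. Let $b(q)$ be the rate $r\omega(\gamma+\beta)$ computed from $q$, with $b(q)=0$ for a point mass. By the proof of Theorem \ref{thm:Y}, the set
\[
\{q:\ D_\phi(q,\hp)\le m_n(q)+C\,b(q)\}
\]
contains $p$ with probability at least $1-e^{-t}$. At every $q$ covered by Theorem \ref{thm:lower}, no margin of smaller order is valid for all of $\Phi_\omega$. This set need not be convex.

\item For a convex set, note that \eqref{eq:radius} implies $|\hp-p|\le\rho+8\gamma+2u$ with probability at least $1-e^{-t}$. Hence the Bregman ball
\[
\big\{q:\ D_\phi(q,\hp)\le\Omega\big(n^{-1/2}+8\gamma+2u\big)\big\}
\]
has the same guarantee, where $\gamma$ may be computed from any known upper bound on $\lambda$, such as $n/4$. For an $L$-Lipschitz gradient the radius is $O(Lt/n)$. The radius proposed in \cite{GHY} exceeds $M\sqrt{d/(4n)}+Ld/(4n)$.
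\end{itemize}

\subsection{Order of the Arguments}

For fixed $p$ and a fixed twice continuously differentiable $\phi$, the variables $nZ$ and $nY$ have the same limit law \cite{GHY}. On large alphabets their worst-case fluctuations separate. Let $p$ be uniform, let $t\ge C_0$ be fixed, and let $\omega(s)=s^\alpha$ with $0<\alpha\le1$. Theorem \ref{thm:lower} gives the rates
\[
n^{-\alpha/2}\Big(\frac1{\sqrt{nd}}+\frac1n\Big)\quad\text{for }Z,\qquad n^{-1/2}\Big(\frac1{\sqrt{nd}}+n^{-\frac{2+\alpha}{2+2\alpha}}\Big)^{\alpha}\quad\text{for }Y .
\]
For $\alpha=1$ these are the rates in the abstract, and they are of the same order exactly when $d=O(\sqrt n)$. If the gradient is only bounded, the rate $Mr$ for $Y$ is the one given by the trivial inequality $0\le Y\le2M|\hp-p|$. Some control of the continuity of $\nabla\phi$ is therefore necessary to improve on the trivial bound for $Y$, while none is needed for $Z$.

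\subsection{Future Work}

Our rates are optimal over the class $\Phi_\omega$, and a particular $\phi$ may fluctuate less. It would be useful to have a comparable description for each individual $\phi$, including functions such as the entropy whose gradient is unbounded near the boundary. We have also not optimized the universal constants, which matter when the bounds are used to calibrate an ambiguity set.

\end{document}
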